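\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Oo}{\Omega}
\newcommand{\oo}{\omega}
\newcommand{\ffi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mai}{\mathcal{M}^{\mathit{ai}}}
\newcommand{\Mcp}{\mathcal{M}^{\mathit{cp}}}
\newcommand{\Maicp}{\mathcal{M}^{\mathit{ai,cp}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\CB}{\mathit{CB}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Std}{\mathrm{Std}}

\title{When can ambiguity be eliminated?\\ A classification of scope rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
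\maketitle

\begin{abstract}
In Halpern and Kets's logic of ambiguity, a proposition inside nested belief
operators is interpreted by either the outermost or the innermost agent. For
these two conventions, they show that ambiguity leaves the valid formulas
unchanged and can be translated away. We let the interpretation be chosen by an
arbitrary function of the sequence of enclosing agents, which we call a
\emph{scope rule}. We characterize inclusion between the logics of any two
rules, with or without ambiguous signals, and with or without a common prior
that is positive on information cells. Without a common prior, a rule has the
standard logic if and only if it ignores immediate repetitions of an agent.
For such a rule, with unambiguous signals, ambiguity can be translated away if
and only if the rule has finitely many values and is definable in two-variable
first-order logic on words.
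\end{abstract}

\section{Introduction}\label{sec:intro}

A report of someone's beliefs leaves open whose sense of the words is intended.
Suppose that Ann says ``Bob thinks that Carol believes that the restaurant is
cheap,'' and that the three have different ideas of what counts as cheap. The
relevant standard might be Ann's, Bob's, or Carol's. Which one applies depends,
among other things, on who has noticed that they use the word differently.

Halpern and Kets \cite{HK14} (HK from now on) give a logic in which each agent
has her own interpretation of the primitive propositions. They study two
conventions. \emph{Outermost scope} uses Ann's standard, and \emph{innermost
scope} uses Carol's. Their main theorem \cite[Theorem 3.1]{HK14} says that both
conventions have the same valid formulas as the standard logic, where there is a
single interpretation. This remains true if the signals that determine the
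agents' information are ambiguous. They then strengthen the conclusion
\cite[Theorem 4.1]{HK14}: each formula can be translated into an unambiguous one
that is true at the same states, given propositions of the form
``$p$, as $i$ understands it.''

HK observe that many other assumptions are possible. One of their motivating
examples, a politician who sees an ambiguity that his listeners miss, already
mixes the two conventions. So we would like to know which features of a
convention make their theorems true. To find out, we consider all functions $s$
that assign an interpretation $s(w)$ to each finite sequence $w$ of agents. Here
$w$ lists the belief operators that enclose a proposition. We call $s$ a
\emph{scope rule}, and prove the following.
\begin{itemize}
\item The logic of one rule is contained in that of another if and only if the
two rules satisfy an explicit combinatorial condition
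(Theorem~\ref{thm:main}). We give the condition with and without ambiguous
signals, and with and without a common prior. Priors are required to give
positive probability to every information cell.
\item In particular, HK's main theorem holds for $s$ if and only if $s$ is
\emph{introspective}, meaning that $s(ujjv)=s(ujv)$ for all sequences $u,v$ and
agents $j$ (Theorem~\ref{thm:suffice}). Its analogue for common priors holds if
and only if $s(w)$ depends only on the first agent in $w$
(Corollary~\ref{cor:cp}).
\item For an introspective rule, HK's translation theorem (which concerns
unambiguous signals) holds if and only if $s$ has finitely many values and each
set $s^{-1}(a)$ is definable in first-order logic on words with two variables
(Theorem~\ref{thm:trans}).
\end{itemize}
Thus the two senses in which HK show ambiguity to be dispensable are different.
With three agents, a rule as simple as ``switch interpretations once agent 1 has
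reasoned directly about agent 2'' has the standard logic but no translation.

The closest earlier work is \cite{HK14}, together with its companions
\cite{HK12,HK15}, which examine common priors. In particular, it is known that
under a common prior innermost scope permits agreeing to disagree, contrary to
Aumann's theorem \cite{Au}, and so changes the logic \cite{HK12}. Crescenzi
\cite{Cr} applies innermost scope to correlated equilibrium. We know of no
earlier classification of scope conventions.

Indexing points of view by sequences of agents is not a new idea. It appears in
the hierarchical logics of Giunchiglia and Serafini \cite{GS}, and in Feinberg's
games with unawareness \cite{Fe}, where a condition like introspection is
imposed as an assumption. Rebuschi and Lihoreau \cite{RL} study an epistemic
logic whose agents differ in which context they use for knowledge ascriptions.

Our proofs also draw on earlier ideas. The construction in
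Theorem~\ref{thm:main} combines HK's device of copying the state space with the
unravelling technique of modal logic \cite{BRV}. The class of languages in
Theorem~\ref{thm:trans} is well known in automata theory, and we use its
characterizations by Sch\"utzenberger \cite{Sch76}, Pin and Weil \cite{PW}, and
Th\'erien and Wilke \cite{TW}. A related link between classes of word languages
and properties of all paths was found by Maidl \cite{Ma} and Boja\'nczyk
\cite{Bo} for the universal fragment of the temporal logic CTL. Our target
language has unrestricted negation, so we need a different argument to show that
a translation does not exist.

Section~\ref{sec:model} defines scope rules. Section~\ref{sec:valid} compares
their logics, and Section~\ref{sec:trans} deals with translations.
Section~\ref{sec:disc} describes what remains open.

\section{Syntax and Semantics}\label{sec:model}

\subsection{Syntax}

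We keep HK's language, which comes from Fagin and Halpern \cite{FH}. Fix a set
$N=\{1,\ldots,n\}$ of agents and a countably infinite set $\Psi$ of primitive
propositions. Formulas are built from $\Psi$ using $\neg$, $\wedge$, the
common-belief operators $\CB_G$ for nonempty $G\subseteq N$, and probability
formulas
\[
c_1\pr_j(\ffi_1)+\cdots+c_k\pr_j(\ffi_k)\ge b
\]
with rational $c_1,\ldots,c_k,b$. We call the displayed formula a
\emph{$j$-formula}. We write $B_j\ffi$ for $\pr_j(\ffi)\ge1$.

We treat sequences of agents as words over $N$. The empty word is $\eps$, and
$G^*$ and $G^+$ are the sets of all words and of nonempty words over $G$. For
$v=j_1\cdots j_k$, let $B_v\ffi$ be $B_{j_1}\cdots B_{j_k}\ffi$; in particular,
$B_\eps\ffi$ is $\ffi$. A \emph{block} of a word is a maximal run of equal
letters. We write $\overline w$ for the result of shrinking each block of $w$ to
one letter, and call $w$ \emph{reduced} if $w=\overline w$.

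\subsection{Epistemic probability structures}

Fix a countable set $I\supseteq N$ that indexes the interpretations. HK take
$I=N$. A larger $I$ leaves room for interpretations such as the one that Bob
mistakenly attributes to Carol. Our results hold for every choice of $I$.

As in \cite{HK14}, each structure has a nonempty vocabulary $\Phi\subset\Psi$
with $\Psi\setminus\Phi$ infinite. An \emph{ordinary structure} consists of a
measurable space $(\Oo,\F)$ and the following data.
\begin{itemize}
\item For each $a\in I$, there is an interpretation $\pi_a$ that assigns to each
$p\in\Phi$ an event $\pi_a(p)\in\F$.
\item For each $j\in N$, there is a partition $\Pi_j$ of $\Oo$ into events,
called \emph{cells}. The cell containing $\oo$ is $\Pi_j(\oo)$.
\item For each $j$ and $\oo$, there is a probability measure $\mu_{j,\oo}$ on
$\F$. It gives probability 1 to $\Pi_j(\oo)$, and depends on $\oo$ only through
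that cell. The map $\oo\mapsto\mu_{j,\oo}(U)$ is measurable for each
$U\in\F$.\footnote{These standard measurability requirements take the place of
HK's assumptions A3 and A4. They guarantee that every formula defines an event.}
\end{itemize}
Let $\M$ be the class of ordinary structures.

\subsection{Priors and signals}

Let $\Mcp$ consist of the ordinary structures with a \emph{common prior}: a
probability measure $\nu$ such that $\nu(\Pi_j(\oo))>0$ and
$\mu_{j,\oo}=\nu(\cdot\mid\Pi_j(\oo))$ for all $j$ and $\oo$. (Positivity on
cells is stronger than the condition used in \cite{HK12}.)

In a \emph{structure with ambiguous information}, the partitions are themselves
a matter of interpretation. In place of $\Pi_j$ and $\mu_{j,\oo}$, we are given a
prior $\nu_j$ for each agent $j$ and a propositional formula $\sigma_{j,\oo}$ for
each state $\oo$, called $j$'s \emph{signal} at $\oo$. Let $\Pi_j^a(\oo)$ be the
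event that $\sigma_{j,\oo}$ denotes under $\pi_a$. For each $j$ and $a$, we
require that these events form a partition $\Pi^a_j$, that
$\oo\in\Pi_j^a(\oo)$, and that $\nu_j(\Pi_j^a(\oo))>0$. These are HK's
assumptions A5 and A6, with $\Pi_j=\Pi_j^j$, together with the positivity needed
for conditioning. Put
\[
\mu^a_{j,\oo}=\nu_j(\cdot\mid\Pi^a_j(\oo)).
\]
Let $\Mai$ be the class of these structures, and let $\Maicp$ be the subclass
where $\nu_1=\cdots=\nu_n$.

To treat the four classes together, we set $\Pi_j^a=\Pi_j$ and
$\mu^a_{j,\oo}=\mu_{j,\oo}$ in an ordinary structure. A structure of either kind
has a \emph{common interpretation} if all the $\pi_a$ are equal.

\subsection{Capturing scope}

A \emph{scope rule} is a function $s:N^*\to I$. Formulas are evaluated at a state
$\oo$ and a \emph{context} $w\in N^*$, which records the operators passed so
far. Write $[[\ffi]]_w$ for $\{\oo:(M,\oo,w)\vDash^s\ffi\}$. Negation and
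conjunction have their usual meaning, and
\[
\begin{array}{lll}
(M,\oo,w)\vDash^s p &\text{iff}& \oo\in\pi_{s(w)}(p),\\[3pt]
(M,\oo,w)\vDash^s \sum_l c_l\pr_j(\ffi_l)\ge b &\text{iff}&
 \sum_l c_l\,\mu^{s(wj)}_{j,\oo}([[\ffi_l]]_{wj})\ge b,\\[3pt]
(M,\oo,w)\vDash^s \CB_G\ffi &\text{iff}&
 (M,\oo,w)\vDash^s B_v\ffi\text{ for all }v\in G^+.
\end{array}
\]
Belief with probability 1 commutes with countable conjunctions. So the last
clause agrees with the usual definition by iterating ``everyone believes,'' and
$\CB_G\ffi$ is equivalent to $\bigwedge_{j\in G}(B_j\ffi\wedge B_j\CB_G\ffi)$.
With a common interpretation, the rule and the context are irrelevant. We then
have the standard semantics, and write $(M,\oo)\vDash\ffi$.

Let $\C$ be one of the four classes. Let $\Val(\C,s)$ be the set of formulas that
are true under $s$, in context $\eps$, at every state of every structure in $\C$
whose vocabulary includes their propositions. Let $\Std(\C)$ be the set of
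formulas valid in the common-interpretation structures in $\C$.

\begin{definition}
A rule $s$ is \emph{introspective} if $s(w)=s(\overline w)$ for all $w$.
\end{definition}

\begin{example}\label{ex:rules}
Fix an agent $i$, who evaluates the formula. Outermost scope is the constant
rule $s(w)=i$. Innermost scope takes $s(w)$ to be the last letter of $iw$. On
$\M$ and $\Mai$, these rules give HK's four truth relations. HK call a formula
valid if it is valid for each choice of $i$.

Next, suppose that only the agents in a set $A$ are aware of ambiguity. An aware
agent lets others have their own interpretations, while an unaware agent imposes
hers on everything she considers. This gives the \emph{mixed rule}: $s(w)$ is the
first letter of $iw$ that is not in $A$, or the last letter of $iw$ if there is
no such letter. In the example of the politician, $A$ is a singleton. All these
rules are introspective.

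Finally, each belief report might be interpreted by the agent who makes it. This
gives the \emph{reporter's rule}: $s(\eps)=i$, and $s(wj)$ is the last letter of
$iw$. For $j\ne i$ we have $s(j)=i$ and $s(jj)=j$, so this rule is not
introspective if $n\ge2$.
\end{example}

\section{When common interpretations suffice}\label{sec:valid}

A rule may use the same interpretation in two contexts without any effect on the
logic, because beliefs in those contexts may concern disjoint sets of states. We
first identify the contexts that cannot be kept apart in this way. They are the
ones with the same \emph{key}.

For each class, we define a countable set $K$ of keys and an update function
$\delta:K\times N\times I\to K$.
\begin{itemize}
\item For $\M$, the keys are the reduced words. If $c$ ends in $j$, then
$\delta(c,j,a)=c$. Otherwise $\delta(c,j,a)=cj$.
\item For $\Mai$, the keys are the finite sequences of pairs in $N\times I$. If
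$c$ ends in a pair whose first component is $j$, then $\delta(c,j,a)=c$.
Otherwise $\delta(c,j,a)$ is $c$ followed by $(j,a)$.
\item For $\Mcp$ and $\Maicp$, the keys are $\eps$ and the agents. We set
$\delta(\eps,j,a)=j$, and $\delta(c,j,a)=c$ for $c\ne\eps$.
\end{itemize}
In each case, the set $K_j=\{c:\delta(c,j,a)=c\}$ does not depend on $a$, and
$\delta(c,j,a)$ always belongs to $K_j$.

\begin{definition}
Given a class $\C$ and a rule $s$, define $\kappa(\eps)=\eps$ and
$\kappa(wj)=\delta(\kappa(w),j,s(wj))$. Contexts $v$ and $w$ are \emph{linked by
$s$ in $\C$} if $\kappa(v)=\kappa(w)$ and $s(v)=s(w)$.
\end{definition}

Thus $\kappa(w)=\overline w$ for $\M$. For $\Mai$, the key also records which
interpretation is in force on entering each block of $w$. With a common prior,
the key of a nonempty word is its first letter.

\begin{theorem}\label{thm:main}
Let $\C$ be $\M$, $\Mai$, $\Mcp$, or $\Maicp$. For all scope rules $s$ and $s'$,
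the following are equivalent:
\begin{itemize}
\item[(a)] $\Val(\C,s)\subseteq\Val(\C,s')$;
\item[(b)] every formula in $\Val(\C,s)$ of the form
$\neg(B_vp\wedge B_w\neg p)$ is in $\Val(\C,s')$;
\item[(c)] $s'(v)=s'(w)$ whenever $v$ and $w$ are linked by $s$ in $\C$.
\end{itemize}
\end{theorem}

\begin{proof}
Keys are computed using $s$ throughout. Clearly (a) implies (b).

\medskip\noindent\emph{(b) implies (c).}
If $s'(v)\ne s'(w)$, then $B_vp\wedge B_w\neg p$ is true under $s'$ in a
one-state structure where $\pi_{s'(v)}$ makes $p$ true and $\pi_{s'(w)}$ makes it
false. Each class contains such a structure. So it suffices to show that
$\neg(B_vp\wedge B_w\neg p)\in\Val(\C,s)$ if $v$ and $w$ are linked.

Fix $M\in\C$ and a state $\oo_0$. We define a probability measure $\rho_c$ for
each $c$ in the range of $\kappa$, by induction on the length of $c$. Let
$\rho_\eps$ be the point mass at $\oo_0$. If $c\ne\eps$, choose a context $uj$
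with $\kappa(uj)=c\ne\kappa(u)$, and let
\begin{equation}\label{eq:rho}
\rho_c(U)=\int\mu^{s(uj)}_{j,\oo}(U)\,d\rho_{\kappa(u)}(\oo).
\end{equation}
This does not depend on the choice. Indeed, $c$ determines $j$ and $\kappa(u)$.
For $\M$ the superscript is irrelevant, for $\Mai$ it is recorded in $c$, and
with a common prior we must have $u=\eps$.

These measures have the following property, for all $c\in K_j$ in the range of
$\kappa$ and all $a\in I$:
\begin{equation}\label{eq:truthful}
\text{if $\mu^a_{j,\oo}(U)=1$ for $\rho_c$-almost all $\oo$, then
$\rho_c(U)=1$.}
\end{equation}
For $\M$, the measure $\rho_c$ is a mixture of posteriors of $j$. Each of them is
concentrated on a cell where $j$'s posterior is constant. Hence
$\rho_c(U)=\int\mu_{j,\oo}(U)\,d\rho_c(\oo)$, which gives \eqref{eq:truthful}. In
the other classes, $\rho_c$ is a mixture of conditionals of $\nu_j$, so it
vanishes on $\nu_j$-null sets. The partition $\Pi_j^a$ is countable, since its
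cells have positive probability. So $\{\oo\notin U:\mu^a_{j,\oo}(U)=1\}$ is a
countable union of $\nu_j$-null sets, and \eqref{eq:truthful} again follows.

We claim that, for all contexts $w$ and formulas $\psi$,
\begin{equation}\label{eq:overlap}
(M,\oo_0,\eps)\vDash^sB_w\psi\quad\text{implies}\quad
\rho_{\kappa(w)}([[\psi]]_w)=1.
\end{equation}
This is clear for $w=\eps$. If $w=uj$, the induction hypothesis applied to $u$
and $B_j\psi$ says that $\mu^{s(w)}_{j,\oo}([[\psi]]_w)=1$ for
$\rho_{\kappa(u)}$-almost all $\oo$. Now use \eqref{eq:rho} if
$\kappa(w)\ne\kappa(u)$, and \eqref{eq:truthful} otherwise.

Suppose that $v$ and $w$ are linked, with key $c$ and interpretation $a$. If
$B_vp\wedge B_w\neg p$ held at $\oo_0$, then by \eqref{eq:overlap} both
$\pi_a(p)$ and its complement would have $\rho_c$-probability 1. This is
impossible.

\medskip\noindent\emph{(c) implies (a).}
By (c), there is a function $g:K\times I\to I$ such that
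\begin{equation}\label{eq:g}
g(\kappa(w),s(w))=s'(w)\quad\text{for all }w.
\end{equation}
Given $M\in\C$, we build a structure $\widehat M$ on $\Oo\times K$, with the
product $\sigma$-algebra. For $p$ in the vocabulary of $M$, let
\[
\widehat\pi_a(p)=\{(\oo,c):\oo\in\pi_{g(c,a)}(p)\}.
\]
Given $j$, $a$, and $(\oo,c)$, write $d=\delta(c,j,a)$. Define
\[
\widehat\Pi^a_j(\oo,c)=\Pi_j^{g(d,a)}(\oo)\times\{c':\delta(c',j,a)=d\},
\]
and let $\widehat\mu^a_{j,(\oo,c)}$ be the copy of $\mu_{j,\oo}^{g(d,a)}$ on
$\Oo\times\{d\}$. The displayed sets form a partition. The measures vary
measurably with the state and are constant on cells. Each is concentrated on its
cell, because $\delta(d,j,a)=d$.

We check that this gives a structure in $\C$. If $M$ is ordinary, then neither
$\delta$ nor the partitions and measures of $M$ depend on the interpretation. So
the same holds in $\widehat M$, which is therefore ordinary.

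If $M$ has priors, let $\widehat\nu_j=\nu_j\times\lambda_j$, where $\lambda_j$ is
a probability measure on $K$ with support $K_j$. The only $c'\in K_j$ with
$\delta(c',j,a)=d$ is $d$ itself. Thus $\widehat\Pi_j^a(\oo,c)$ has positive
$\widehat\nu_j$-probability, and conditioning on it gives
$\widehat\mu^a_{j,(\oo,c)}$. In the common-prior classes, $K_j=N$ for all $j$.
Taking every $\lambda_j$ to be uniform on $N$ then gives a common prior.

If $M$ has signals, then $c$ and $\sigma_{j,\oo}$ determine
$\widehat\Pi^a_j(\oo,c)$ for every $a$. There are countably many triples
$(j,\sigma_{j,\oo},c)$. Take a fresh proposition for each, leaving infinitely
many unused. Let it denote $\widehat\Pi^a_j(\oo,c)$ under $\widehat\pi_a$, and
use it as $j$'s signal at $(\oo,c)$. Thus $\widehat M\in\C$ in all cases.

For all $\ffi$ over the vocabulary of $M$, and all $\oo$ and $w$, we have
\begin{equation}\label{eq:transfer}
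(\widehat M,(\oo,\kappa(w)),w)\vDash^s\ffi\quad\text{iff}\quad
(M,\oo,w)\vDash^{s'}\ffi.
\end{equation}
We prove this by induction on $\ffi$. For primitive propositions it follows from
\eqref{eq:g}, and the Boolean cases are immediate. A $j$-formula is evaluated on
the left with $a=s(wj)$. Then $d=\kappa(wj)$ and $g(d,a)=s'(wj)$, so the measure
used is the copy of $\mu_{j,\oo}^{s'(wj)}$ on $\Oo\times\{\kappa(wj)\}$. By the
induction hypothesis in context $wj$, the arguments have the same probabilities
on both sides. Repeating this step shows that if \eqref{eq:transfer} holds for
$\psi$, then it holds for every $B_v\psi$, and hence for $\CB_G\psi$.

Taking $w=\eps$ in \eqref{eq:transfer}, we see that a formula that fails in $\C$
under $s'$ also fails in $\C$ under $s$.
\end{proof}

To recover all of HK's theorem, we also need $\Std(\M)=\Std(\Mai)$. Their
argument for this equality takes the set of cells reachable from a state to be
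countable, which can fail if a cell is uncountable. We use a standard filtration
argument instead (compare \cite{BRV,FH}).

\begin{lemma}\label{lem:std}
$\Std(\M)=\Std(\Mai)$.
\end{lemma}

\begin{proof}
A common-interpretation structure in $\Mai$ determines one in $\M$ with the same
true formulas. Conversely, a finite common-interpretation structure in $\M$
determines one in $\Mai$: average each agent's posteriors to get a prior, and name
the cells by fresh propositions. So it suffices to show that a formula $\ffi$
satisfied in a common-interpretation structure $M\in\M$ is satisfied in a finite
one.

Let $\Sigma$ consist of the subformulas of $\ffi$, together with $B_j\psi$ and
$B_j\CB_G\psi$ for each subformula $\CB_G\psi$ and $j\in G$. Let $t(\oo)$ be the
set of formulas in $\Sigma$ true at $\oo$. The new state space is $t(\Oo)$, and
$p$ is true at $x$ iff $p\in x$. Two states are in the same cell of $j$ iff they
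contain the same $j$-formulas.

Fix such a cell $D$. If $t(\oo)\in D$, the image of $\mu_{j,\oo}$ under $t$ is
concentrated on $D$. Reading $\pr_j(\psi)$ as the probability of
$\{x:\psi\in x\}$, this image satisfies exactly those $j$-formulas of $\Sigma$
that belong to the states in $D$. Choose finitely many of these images whose
supports cover the supports of all of them, and let their average be $j$'s
posterior on $D$. It satisfies the same $j$-formulas, since half-spaces and their
complements are convex.

By induction, a subformula of $\ffi$ is true at $x$ iff it belongs to $x$. Only
the case $\CB_G\psi$ needs an argument. If $\CB_G\psi\in x$ and $j\in G$, then
every state in the support of $j$'s posterior at $x$ contains $\psi$ and
$\CB_G\psi$. Iterating shows that $\CB_G\psi$ is true at $x$. Conversely, let $U$
be the set of new states where $\CB_G\psi$ is true. If $t(\oo)\in U$ and
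$j\in G$, our choice of supports gives
$\mu_{j,\oo}([[\psi]]\cap t^{-1}(U))=1$. By induction on the length of
$v\in G^+$, the formula $B_v\psi$ holds throughout $t^{-1}(U)$. So every state in
$U$ contains $\CB_G\psi$.
\end{proof}

\begin{theorem}\label{thm:suffice}
For every scope rule $s$, the following are equivalent:
\begin{itemize}
\item[(a)] $s$ is introspective;
\item[(b)] $\Val(\M,s)=\Std(\M)$;
\item[(c)] $\Val(\Mai,s)=\Std(\M)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $s_0$ be a constant rule. It consults only one interpretation, so
$\Val(\C,s_0)=\Std(\C)$ for each class $\C$. By Theorem~\ref{thm:main}, we always
have $\Val(\C,s)\subseteq\Std(\C)$. Equality holds iff $s$ agrees on all contexts
linked by $s_0$. In both $\M$ and $\Mai$, the rule $s_0$ links $v$ and $w$ iff
$\overline v=\overline w$. Now apply Lemma~\ref{lem:std}.
\end{proof}

\begin{corollary}\label{cor:cp}
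Let $\C$ be $\Mcp$ or $\Maicp$. Then $\Val(\C,s)=\Std(\C)$ iff $s(jw)=s(j)$ for
all $j\in N$ and $w\in N^*$.
\end{corollary}

\begin{proof}
Argue as above. In these classes, $s_0$ links two distinct contexts iff they have
the same first letter.
\end{proof}

HK's main theorem is obtained by applying Theorem~\ref{thm:suffice} to outermost
and innermost scope. The same conclusion holds for every mixed rule. Indeed, any
axiomatization or decision procedure for the standard logic works for every
introspective rule, even a noncomputable one. The conclusion fails for the
reporter's rule when $n\ge2$.

It can fail in many different ways. Let $n\ge2$ and $T\subseteq\{2,3,\ldots\}$.
Let $s_T(w)=2$ if $w=1^k$ for some $k\in T$, and let $s_T(w)=1$ otherwise. In each
class, $s_T$ links $1$ and $1^k$ (for $k \ge 2$) iff $k\notin T$. So by
Theorem~\ref{thm:main} each class gives rise to continuum many logics, even when
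$I=N$.

\section{When a more general language suffices}\label{sec:trans}

The proof of Theorem~\ref{thm:main} keeps the formula and changes the state
space. HK's second theorem keeps the state space and changes the formula.
Following them, we consider only ordinary structures in this section. Given
$M\in\M$ over $\Phi$, let $M_c$ have the same states, partitions, and measures,
and a single interpretation of the vocabulary $\Phi\times I$, under which $(p,a)$
denotes $\pi_a(p)$.

\begin{definition}
A rule $s$ is \emph{translatable} if for each formula $\ffi$ there is a formula
$\chi$, over the propositions $(p,a)$ with $p$ occurring in $\ffi$, such that
\[
(M,\oo,\eps)\vDash^s\ffi\quad\text{iff}\quad(M_c,\oo)\vDash\chi
\]
for all $M\in\M$ that interpret $\ffi$ and all states $\oo$.
\end{definition}

The difficulty lies in common belief, which refers to infinitely many contexts at
once. To say when it can be overcome, we need some notions from the theory of
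formal languages.

A \emph{monomial} is a language $G_0^*j_1G_1^*\cdots j_kG_k^*$, where $k\ge0$,
each $j_l$ is a letter, and each $G_l\subseteq N$ may be empty. A
\emph{polynomial} is a finite union of monomials. In first-order logic on words,
variables range over positions. Atomic formulas compare positions by $<$ or $=$,
or say that a position carries a given letter. A \emph{two-variable} sentence
uses only two variable names, which may be quantified repeatedly.

For $L\subseteq N^*$, write $v\approx_Lw$ if, for all words $u$ and $u'$, we have
$uvu'\in L$ iff $uwu'\in L$. Similarly, write $v\approx_sw$ if
$s(uvu')=s(uwu')$ for all $u$ and $u'$. These are congruences for concatenation.
A congruence $\approx$ \emph{satisfies the DA identity} if, for all sufficiently
large $m$,
\begin{equation}\label{eq:DA}
(xyz)^m\,y\,(xyz)^m\approx(xyz)^m\quad\text{for all words }x,y,z.
\end{equation}
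We use two known results; see \cite{DGK} for a survey.
\begin{description}
\item[F1] \cite{MP,Sch65}. If $L$ is first-order definable, then $L$ is regular,
and for all sufficiently large $m$ we have $x^m\approx_Lx^{m+1}$ for all words
$x$.
\item[F2] \cite{Sch76,PW,TW}. The following are equivalent: $L$ is regular and
$\approx_L$ satisfies the DA identity; both $L$ and $N^*\setminus L$ are
polynomials; $L$ is definable by a two-variable sentence.
\end{description}

\begin{theorem}\label{thm:trans}
For every introspective rule $s$, the following are equivalent:
\begin{itemize}
\item[(a)] $s$ is translatable;
\item[(b)] $s$ has finite range, each $s^{-1}(a)$ is regular, and $\approx_s$
satisfies the DA identity;
\item[(c)] $s$ has finite range, and each $s^{-1}(a)$ is a polynomial;
\item[(d)] $s$ has finite range, and each $s^{-1}(a)$ is definable by a
two-variable sentence.
\end{itemize}
\end{theorem}

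\begin{proof}
The sets $s^{-1}(a)$ partition $N^*$, and $\approx_s$ is the intersection of
their congruences. So (b), (c), and (d) are equivalent by F2. We write $\approx$
for $\approx_s$.

\medskip\noindent\emph{(b) implies (a).}
Let $C_G\chi$ abbreviate $\chi\wedge\CB_G\chi$ if $G\ne\emptyset$, and $\chi$ if
$G=\emptyset$. For a monomial $L=G_0^*j_1\cdots j_kG_k^*$, let
\[
[L]\chi=C_{G_0}B_{j_1}C_{G_1}\cdots B_{j_k}C_{G_k}\chi.
\]
For a polynomial, take the conjunction over its monomials, an empty conjunction
being a tautology. Under the standard semantics, $[L]\chi$ holds iff $B_v\chi$
holds for all $v\in L$.

Write $w\simeq u$ if $s(wv)=s(uv)$ for all $v$. In that case
$[[\psi]]_w=[[\psi]]_u$ for all $\psi$, by induction on $\psi$. By (b), the
relation $\simeq$ has finitely many classes. Let $R$ be a set of representatives.
For $u\in R$, the language
\[
L(w,G,u)=\{v\in G^+:wv\simeq u\}
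\]
is regular. Its congruence satisfies the DA identity, since the two sides of
\eqref{eq:DA} are $\approx$-equivalent and contain the same letters. By F2, it is
a polynomial.

Now define a translation $\ffi^w$ for each context $w$. It commutes with negation
and conjunction, and
\begin{align*}
p^w&=(p,s(w)),\\
\Bigl(\sum_lc_l\pr_j(\ffi_l)\ge b\Bigr)^w
 &=\Bigl(\sum_lc_l\pr_j(\ffi_l^{wj})\ge b\Bigr),\\
(\CB_G\psi)^w&=\bigwedge_{u\in R}[L(w,G,u)]\,\psi^u.
\end{align*}
By induction, $\ffi^w$ defines $[[\ffi]]_w$ in $M_c$. For the last clause, note
that the languages $L(w,G,u)$ partition $G^+$, and that $B_v(\psi^u)$ defines
$[[B_v\psi]]_w$ whenever $wv\simeq u$.

\medskip\noindent\emph{(a) implies (b).}
We use only structures of the following kind. Take a finite set of states and,
for each agent $h$, a map $\oo\mapsto\oo h$ such that $(\oo h)h=\oo h$. Two states
are in the same cell of $h$ iff they have the same image, and $\mu_{h,\oo}$ is the
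point mass at $\oo h$. Words act on states letter by letter, so
$\oo v=\oo\overline v$. Under the standard semantics, the truth of an $h$-formula
at $\oo$ is a Boolean function of the truth values of its arguments at $\oo h$.
Also, $\CB_H\psi$ holds at $\oo$ iff $\psi$ holds at $\oo v$ for all $v\in H^+$.

Each of our structures has a sink $\bot$, fixed by all letters, and one other
distinguished state, which we call \emph{marked}. The proposition $q$ is true
exactly at the marked state, under every interpretation. The proposition $p$ is
true everywhere under one chosen interpretation $\pi_a$, and nowhere under the
others. Let
\[
\theta(u,G,u')=B_u\neg\CB_G\neg(q\wedge B_{u'}p).
\]
Then
\begin{equation}\label{eq:test}
\begin{array}{c}
(M,\oo,\eps)\vDash^s\theta(u,G,u')\quad\text{iff}\\[2pt]
\text{there is $v\in G^+$ such that $\oo uv$ is marked and $s(uvu')=a$.}
\end{array}
\end{equation}

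\smallskip\noindent\emph{Step 1: $s$ has finite range and is first-order
definable.}
For a nonempty reduced word $w=j_1\cdots j_k$, let $P_w$ have states
$0,\ldots,k$ and $\bot$. The letter $j_l$ sends both $l-1$ and $l$ to $l$. All
other transitions lead to $\bot$. Mark the state $k$. The words that lead from
$0$ to $k$ are those $v$ with $\overline v=w$. Let $\chi_0$ be a translation of
$\theta(\eps,N,\eps)$. By \eqref{eq:test} and introspection, $\chi_0$ holds at
$0$ iff $s(w)=a$.

If $s(w)=a$, then $(p,a)$ must occur in $\chi_0$. Otherwise, making $p$ false
under $\pi_a$ too would falsify $\theta(\eps,N,\eps)$ without affecting $\chi_0$.
So $s$ has finite range.

Fix $a$. In $P_w$, a state $l'\ne\bot$ is reachable from $l \ne \bot$ by a word
in $H^+$ iff either $l'=l\ge1$ and $j_l\in H$, or $l'>l$ and
$j_{l+1},\ldots,j_{l'}\in H$. The sink is reachable iff $l$, or one of these
states $l'$, is sent to $\bot$ by a letter in $H$. These conditions, like the
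transitions themselves, are first-order properties of positions in $w$. By
induction, for each formula over $\{p,q\}\times I$ there is a first-order formula
expressing its truth at a position $l\ge1$, and a sentence expressing its truth at
$0$; its truth value at $\bot$ does not depend on $w$.

Applying this to $\chi_0$ gives a sentence that holds of a nonempty reduced word
$w$ iff $s(w)=a$. In an arbitrary word $w$, the last positions of the blocks form
a first-order definable set, and they spell $\overline w$. Relativizing the
quantifiers to this set, and treating $\eps$ separately, shows that $s^{-1}(a)$ is
first-order definable. By F1 it is regular, and for all sufficiently large $m$ we
have $x^m\approx x^{m+1}$ for all $x$.

\smallskip\noindent\emph{Step 2: two words that the rule distinguishes.}
Fix such an $m\ge1$, and suppose that \eqref{eq:DA} fails for $x,y,z$. Put
$e=(xyz)^m$ and $f=(eye)^m$. Then
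\[
ee\approx e\qquad\text{and}\qquad ef\approx fe\approx ff\approx f.
\]
Moreover, $f\not\approx e$. For otherwise
$eye\approx e(eye)\approx f(eye)\approx f\approx e$, which is the identity we
assumed to fail. So we can choose $u_0$ and $u'$ with $s(u_0eu')\ne s(u_0fu')$.
Let $a=s(u_0eu')$ and $u=\overline{u_0e}$.

The words $e$ and $f$ have the same set $G$ of letters and the same last letter
$j$. By introspection, $w\approx\overline w$ for every $w$. Hence $|G|\ge2$,
since otherwise $\overline e=\overline f$. Write $\overline{je}=je'$ and
$\overline{jf}=jf'$, and let
\[
E=(e')^{|f'|},\qquad F=(f')^{|e'|}.
\]
These are reduced words of the same length $\ell$. Each contains exactly the
letters in $G$, ends in $j$, and begins with a letter other than $j$. We have
$jE\approx je$ and $jF\approx jf$. Since $u$ ends in $j$, it follows that for
every product $v$ of copies of $E$ and $F$,
\begin{equation}\label{eq:EF}
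s(uvu')=a\quad\text{iff}\quad\text{$F$ is not used in the product.}
\end{equation}
In particular, $E\ne F$. Let $\chi$ be a translation of $\theta(u,G,u')$. We
shall find two states that agree on $\chi$ but not on $\theta(u,G,u')$.

\smallskip\noindent\emph{Step 3: a structure in which only nearby states matter.}
Let $r\ge1$. Consider a graph with vertices $0,1,\ldots,r,\infty$, each with one
outgoing $E$-edge and one outgoing $F$-edge. The $E$-edges are
\[
r\to r-1\to\cdots\to0\to\infty\to\infty,
\]
and every $F$-edge leads to $r$. We turn this graph into a structure $X_r$ by
spelling out the edges. The states are $\bot$ and the pairs $(i,v)$, where $i$ is
a vertex and $v$ is a proper prefix of $E$ or $F$, possibly empty. A letter $h$
sends $(i,v)$ to
\[
\begin{cases}
(i,v)&\text{if $h$ is the last letter of $jv$},\\
(i,vh)&\text{if $vh$ is a proper prefix of $E$ or $F$},\\
(i',\eps)&\text{if $vh\in\{E,F\}$ and that edge leads from $i$ to $i'$},\\
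\bot&\text{otherwise}.
\end{cases}
\]
The cases are exclusive because $jE$ and $jF$ are reduced and have the same
length. Applying $h$ twice has the same effect as applying it once. Mark the state
$(0,\eps)$.

Write $\oo\sim_d\oo'$ if, for every word $v$ of length at most $d$, the states
$\oo v$ and $\oo'v$ agree on whether they are marked and on whether they are
$\bot$. We claim that for each formula $\psi$ over $\{p,q\}\times I$ there is a
number $d(\psi)$, independent of $r$, such that states related by
$\sim_{d(\psi)}$ agree on $\psi$.

For primitive propositions take $0$, and for Boolean combinations take the
maximum. For a probability formula, add 1 to the maximum over its arguments. There
are two cases for $\CB_H\psi$.

If $G\subseteq H$, take $0$. Any two states other than $\bot$ are reachable from
each other by words in $G^+$. So the same states are reachable from each of them
by words in $H^+$, and they all agree on $\CB_H\psi$.

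If $G\not\subseteq H$, take $d(\psi)+2\ell$. To see that this works, consider a
reduced word of length $2\ell$ that does not lead from a given state to $\bot$.
Only its first letter can fall under the first case of the transition function.
After at most $\ell-1$ further letters the run is at a state $(i,\eps)$, and the
next $\ell$ letters spell $E$ or $F$. So the word contains every letter in $G$.
Thus every reduced word over $H$ of length $2\ell$ leads to $\bot$. It follows
that $\CB_H\psi$ is equivalent in $X_r$ to the conjunction of the formulas
$B_v\psi$ with $v\in H^+$ and $|v|\le2\ell$. This proves the claim.

If $r>d$, then $(r,\eps)\sim_d(\infty,\eps)$. Indeed, on any word the two runs
have the same second component until they enter $\bot$, which they do together,
and neither can reach the marked state in fewer than $r$ steps. Choose $r$ so
large that $(r,\eps)$ and $(\infty,\eps)$ agree on every subformula of $\chi$.

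\smallskip\noindent\emph{Step 4: the contradiction.}
Attach two unmarked copies of $P_u$ to $X_r$, sharing its sink. Identify the last
state of the first copy with $(r,\eps)$, and that of the second with
$(\infty,\eps)$. These two states keep their transitions from $X_r$. They are
fixed by $j$, the last letter of $u$, so the result is again a structure of our
kind. No new state is reachable from $X_r$, so truth in $X_r$ is unchanged. Let
$\oo$ and $\oo'$ be the initial states of the two copies.

Corresponding states of the two copies agree on every subformula of $\chi$. This
holds at the last states by the choice of $r$. At earlier states, it follows by
induction on the subformula and, for each subformula, by backward induction along
the copies. Here we use the fact that $\CB_H\psi$ holds at a state $\tau$ iff, for
all $h\in H$, $\psi$ holds at $\tau h$ and, unless $\tau h=\tau$, so does
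$\CB_H\psi$. In particular, $\oo$ and $\oo'$ agree on $\chi$.

On the other hand, $\oo uE^r$ is marked. So $\theta(u,G,u')$ is true at $\oo$, by
\eqref{eq:test} and \eqref{eq:EF}. If $\oo'uv$ is marked, then
$\overline{jv}=jv'$, where $v'$ spells a path in the graph from $\infty$ to $0$.
Every such path uses an $F$-edge. Hence $s(uvu')=s(uv'u')\ne a$, and
$\theta(u,G,u')$ is false at $\oo'$. This contradicts the choice of $\chi$. So
\eqref{eq:DA} holds, which proves (b).
\end{proof}

For outermost and innermost scope, the sets $s^{-1}(a)$ are unions of monomials of
the form $N^*$, $N^*j$, and $\{\eps\}$. So Theorem~\ref{thm:trans} includes HK's
translation theorem. It also applies to the mixed rules, which need in addition
only the monomials $A^*j$ and $A^*jN^*$. The next example shows how little it
takes to lose translatability.

\begin{example}
Let $s(w)=2$ if agent 1 is immediately followed by agent 2 somewhere in $w$, and
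let $s(w)=1$ otherwise. This rule is introspective, so it has the standard logic
for every $n\ge2$. If $n=2$, then $s^{-1}(2)=N^*12N^*$ and
$s^{-1}(1)=\{2\}^*\cup\{2\}^*1\{1\}^*$, so $s$ is translatable. If $n\ge3$, then
for every $m\ge1$,
\[
s\bigl((213)^m\bigr)=1\qquad\text{and}\qquad s\bigl((213)^m\,1\,(213)^m\bigr)=2.
\]
So the DA identity fails, and $s$ is not translatable. By the proof of
Theorem~\ref{thm:trans}, this is so even if we consider only finite structures in
which every posterior is a point mass.
\end{example}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:suffice} and~\ref{thm:trans} together identify the scope rules
for which both of HK's results hold. They are the introspective rules that have
finitely many values and are definable with two variables. The first condition is
mild: an agent who reflects on her own beliefs should not thereby change what her
words mean. The definability condition is much more restrictive. For an
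introspective rule that violates it, the axioms are the familiar ones, but some
formula has no equivalent in the language with propositions $(p,a)$. HK argue that
structures with ambiguity are worth having because they describe the agents'
points of view directly. For these rules, there is also a gain in expressive
power.

Several questions remain. We have compared the logics of all rules, but have not
axiomatized those that differ from the standard ones. We have characterized
translatability only for introspective rules. Our translation, like HK's for
innermost scope, can be exponentially longer than the original formula, and we do
not know whether this is unavoidable. Finally, a scope rule does not depend on the
state. Letting it do so would give a direct way to model an agent who is unsure
whether others have noticed an ambiguity.

\end{document}
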